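\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bfseries Irrational and stretched-exponential convergence rates of a Bregman proximal linearized ADMM on semialgebraic fractional programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
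\maketitle

\begin{abstract}
This paper asks which convergence rates can occur for the Bregman proximal linearized ADMM of Liu, Chen, Dao, Shao and Jian. We construct semialgebraic fractional programs in three variables, with a trivial coupling constraint, whose numerator and denominator are convex and continuously differentiable. For every compact interval $J\subset(1/2,1)$, one instance has the following property on an open set of initial points. As the constant proximal parameter varies, the smallest exponent $\theta$ of the H\"olderian value proximity error bound takes every value in $J$, and the iterates converge at the exact order $k^{-(1-\theta)/(2\theta-1)}$. For every $\alpha\in(0,1)$, we also give an instance with $\alpha$-H\"older gradients and a critical proximal parameter. On an open set of initial points, convergence is linear just below this parameter, polynomial just above it, and of order $\exp(-(C+o(1))\sqrt{k})$ at it. In the last case the error bound has no smallest exponent. On the same instance, proximal parameters varying in $[4,6]$ realize every rate that satisfies a slow-variation condition.
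\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C32, 90C26, 65K05, 14P10.

\section{Introduction}

In this paper, we study exact convergence rates for the fractional program
\begin{equation}\label{eq:problem}
\min\Bigl\{f(u)+\frac{h(x)}{g(x)}:\ F(x)=Mu,\ x\in\cS,\ u\in\R^m\Bigr\},
\end{equation}
where $\cS\subseteq\R^n$ is closed, $f$ and $F$ are smooth, and $h$ and $g$ are convex, with $h\ge0$ and $g>0$ on $\cS$. Liu et al.\ \cite{LCDSJ} proposed a Bregman proximal linearized alternating direction method of multipliers (BPLADMM) for \eqref{eq:problem}. They analyzed it under the Kurdyka--{\L}ojasiewicz (KL) property and under a H\"olderian value proximity error bound (HVP-EB), which is imposed only along the generated sequence. An HVP-EB exponent $\theta=1/2$ yields linear convergence, and an exponent $\theta\in(1/2,1)$ yields a sublinear estimate.

The following two examples show what the sublinear case contains. They are special cases of Lemma~\ref{lem:power} and Theorem~\ref{thm:transition}. In both, $x=(\xi_1,\xi_2,\xi_3)$, $f=0$, $F=0$, $M=1$, the set $\cS=\{0\le\xi_1\le\xi_2\le\xi_3\le\bar\delta\}$ is a small simplex, and the Bregman kernel is $\frac\tau2\|\cdot\|^2$ with $\tau$ constant. The origin is the unique global minimizer.

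\begin{example}[A rate exponent that depends on $\tau$]\label{ex:1}
Let $U=(\xi_1^2/\xi_2)^{11/10}$ and
\[
g=1+U+\xi_3^2,\qquad h=1+\sqrt{\tfrac{111}{110}\bigl(U^2+110\,\xi_3^4\bigr)}+\bigl(\xi_1^4/\xi_2^3\bigr)^{11/10}.
\]
There is a nonempty open set of initial points from which, for every real $\tau\in[4,47]$, the error $\|x_k\|$ has the exact order $k^{-100/(42+\tau)}$.
\end{example}

\begin{example}[A rate between polynomial and linear]\label{ex:2}
Let $U=(\xi_1^2/\xi_2)^{3/2}$ and
\[
g=1+U+\xi_3^2,\qquad h=1+\sqrt{2\bigl(U^2+\xi_3^4\bigr)}+\bigl(\xi_1^{31/15}/\xi_2^{16/15}\bigr)^{216/145}.
\]
For $\tau=5$, there is a nonempty open set of initial points from which $k^{-1/2}\log(1/\|x_k\|)$ tends to a positive constant.
\end{example}

\subsection{Related work}

Rate estimates from a KL exponent go back to Attouch and Bolte \cite{AB}. They were obtained for fractional programs by Bo\c{t} et al.\ \cite{BDL} and Zhang and Li \cite{ZL}, among others. The value proximity error bound is due to Zhu et al.\ \cite{ZZZ}. All of these estimates are upper bounds.

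Exact rates are known for model problems. For instance, the proximal point method on $|x|^\ell$, $\ell>2$, converges at the order $k^{-1/(\ell-2)}$; see Bauschke et al.\ \cite{BDNP}. This exponent is independent of the step size, and it is rational when the function is semialgebraic. Prescribed behavior can also be forced by interpolation along an infinite sequence. Gratton and Toint \cite{GT} did so for the difference-of-convex (DC) algorithm, and Tao \cite{Tao} for a smoothing method in fractional programming. Such interpolation does not in general produce semialgebraic data.

The closest earlier results concern gradient flows of real analytic functions. Kurdyka, Mostowski and Parusi\'nski \cite[Propositions 4.2 and 6.2]{KMP} proved that, along a trajectory converging to $x^*$, the value gap is comparable to $\|x-x^*\|^\ell$, where $\ell$ belongs to a finite set of rational numbers. Choi and Hung \cite[Theorem 2.3 and Remark 2.9]{CH} showed that every such trajectory converges either exponentially or at an exact order $t^{-1/(\ell-2)}$, again with $\ell$ in a finite set of rational numbers.

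Our construction is guided by the known observation that linearizing a subtracted convex function gives a step in the Bregman geometry of that function; see Faust et al.\ \cite{FFS} and Niu \cite{Niu}. The effect of a singular Bregman geometry on convergence rates was studied by Azizian et al.\ \cite{AIMM}.

\subsection{Motivation}

The results of \cite{KMP,CH} suggest three ways to sharpen the rate theorem of \cite{LCDSJ} for semialgebraic data. (i) The sublinear runs on a given problem might have only finitely many rate exponents, all rational. (ii) A run that converges faster than every power of $1/k$ might have to converge linearly. (iii) Every run might have a smallest HVP-EB exponent. We show that all three statements are false, even for a constant Euclidean kernel and for gradients that are H\"older continuous with an exponent arbitrarily close to one.

\subsection{Contributions}

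All runs in our theorems satisfy the assumptions and parameter conditions of \cite{LCDSJ}.
\begin{enumerate}
\item For each compact interval $J\subset(1/2,1)$, we give one semialgebraic $C^1$ instance and one open set of initial points such that every $\theta\in J$ is the smallest HVP-EB exponent for some constant $\tau$. The corresponding upper bounds for the iterates and the Lyapunov values are attained up to constant factors. For sufficiently short intervals around a given exponent, the data can be taken of class $C^{1,\alpha}$ with any prescribed $\alpha<1$ (Theorem~\ref{thm:continuum}).
\item For each $\alpha<1$, we give a semialgebraic $C^{1,\alpha}$ instance and an open set of initial points on which the rate passes from linear through stretched-exponential to polynomial as $\tau$ crosses $5$. At $\tau=5$, the HVP-EB condition holds exactly for the exponents in $(1/2,1)$ (Theorem~\ref{thm:transition}).
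\item On the latter instance, a suitable initial point and parameters $\tau_k\in[4,6]$ realize any rate whose logarithmic decrements are small and slowly varying (Theorem~\ref{thm:variable}).
\end{enumerate}
To our knowledge, these are the first semialgebraic examples in which a fixed-parameter proximal descent method has a continuum of rate exponents or a stretched-exponential rate. Since the coupling constraint plays no role, the examples also apply to two other standard methods (Remark~\ref{rem:other}).

\subsection{Organization}

Section~\ref{sec:prelim} recalls the algorithm and introduces a family of convex functions. Section~\ref{sec:main} contains the construction and the rate analysis. Section~\ref{sec:conclusions} gives concluding remarks.

\section{Preliminaries}\label{sec:prelim}

We write $a_k\asymp b_k$ if $C^{-1}b_k\le a_k\le Cb_k$ for some $C>0$ and all large $k$. A function is of class $C^{1,\alpha}$ if its gradient is $\alpha$-H\"older continuous on bounded sets. For a differentiable convex function $\phi$, let $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.

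We need BPLADMM only for differentiable $g$. Let $r\in(0,2)$ and $\rho>0$, and let the kernels $\phi_k$ be uniformly strongly convex with uniformly Lipschitz gradients. Put
\[
\psi(x,u,\lambda)=\langle\lambda,F(x)-Mu\rangle+\tfrac\rho2\|F(x)-Mu\|^2,
\]
and let $\psi_k$ be obtained from $\psi$ by linearizing $F$ at $x_k$. The method updates $z_k=(x_k,u_k,\lambda_k)$ by
\begin{align*}
x_{k+1}&\in\operatorname*{argmin}_{x\in\cS}\Bigl\{\frac{h(x)}{g(x_k)}-\frac{h(x_k)}{g(x_k)^2}\langle\nabla g(x_k),x\rangle+\psi_k(x,u_k,\lambda_k)+D_{\phi_k}(x,x_k)\Bigr\},\\
u_{k+1}&\in\operatorname*{argmin}_{u}\bigl\{f(u)+\psi(x_{k+1},u,\lambda_k)\bigr\},\qquad
\lambda_{k+1}=\lambda_k+r\rho\bigl(F(x_{k+1})-Mu_{k+1}\bigr).
\end{align*}
By the Fenchel--Young identity, the Lyapunov function $P$ of \cite{LCDSJ} takes the values
\begin{equation}\label{eq:P}
P_k=f(u_k)+\frac{h(x_k)}{g(x_k)}+\frac{h(x_k)}{g(x_k)^2}D_g(x_k,x_{k-1})+\psi(z_k)+2C_2\|M^\top(\lambda_k-\lambda_{k-1})\|^2
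\end{equation}
along a run. For $M=1$, the constant is $C_2=(1-r)/(r^2\rho)$ if $r\le1$, and $C_2=(r-1)/((2-r)r\rho)$ if $r>1$. We set $\varepsilon_k=P_k-\lim_iP_i$.

\begin{definition}[HVP-EB exponents]
For a bounded run with $\varepsilon_k>0$ for all $k\geq1$, let $\cE$ be the set of all $\theta\in[0,1)$ such that $\varepsilon_k^\theta=O(\|z_k-z_{k-1}\|)$ as $k\to\infty$.
\end{definition}

For such a run, $\theta\in\cE$ is equivalent to the HVP-EB condition of \cite[Definition 3.15]{LCDSJ}. Indeed, the neighborhood in that definition contains all late iterates, and any finite number of iterates can be excluded by shrinking it. If $\theta\in\cE\cap(1/2,1)$, then the recursion in the proof of \cite[Theorem 3.18]{LCDSJ} gives, as in \cite{AB},
\begin{equation}\label{eq:upper}
\|z_k-z^*\|=O\bigl(k^{-\frac{1-\theta}{2\theta-1}}\bigr),\qquad \varepsilon_k=O\bigl(k^{-\frac1{2\theta-1}}\bigr),
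\end{equation}
where $z^*$ is the limit of the run. We use \eqref{eq:upper} only for comparison.

For a rational number $p\ge2$ and $\xi=(\xi_1,\xi_2)\in\R^2$, define
\[
A_p(\xi)=\max_{0\le s\le1}\bigl\{ps^{p-1}\xi_1-(p-1)s^p\xi_2\bigr\}.
\]

\begin{lemma}\label{lem:A}
The function $A_p$ is nonnegative, convex, Lipschitz continuous and semialgebraic. It equals $\xi_1^p/\xi_2^{p-1}$ when $0\le\xi_1\le\xi_2$ and $\xi_2>0$. If $\alpha\in(0,1)$ and $d\ge1+\alpha$, then $A_p^d$ is convex and of class $C^{1,\alpha}$.
\end{lemma}

\begin{proof}
The function $A=A_p$ is the support function of a compact semialgebraic set containing the origin. This gives the first assertion and the convexity of $A^d$. The derivative of the maximand in $s$ is $p(p-1)s^{p-2}(\xi_1-s\xi_2)$, which gives the formula.

On the open set $\{A>0\}$ the maximizer is unique. It is $s=\xi_1/\xi_2$ if $0<\xi_1<\xi_2$, and $s=1$ otherwise. It is locally Lipschitz on this set, with modulus $O(1/\|\xi\|)=O(1/A)$, and $\nabla A=(ps^{p-1},-(p-1)s^p)$. The gradient $G$ of $A^d$ equals $dA^{d-1}\nabla A$ on $\{A>0\}$ and vanishes elsewhere. On bounded sets, therefore, $\|G\|=O(A^\alpha)$, and $G$ has local Lipschitz modulus $O(A^{\alpha-1})$ on $\{A>0\}$.

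Let $K$ be a Lipschitz constant of $A$, and let $A(\xi)\ge A(\xi')$. If $\|\xi-\xi'\|\ge A(\xi)/(2K)$, the bound on $\|G\|$ gives $\|G(\xi)-G(\xi')\|=O(\|\xi-\xi'\|^\alpha)$. Otherwise, $A\ge A(\xi)/2>K\|\xi-\xi'\|$ on the segment $[\xi,\xi']$, and the bound on the modulus gives the same estimate.
\end{proof}

\section{The construction and convergence analysis}\label{sec:main}

In this section, we define a family of instances, reduce BPLADMM on them to a scalar recursion with controlled errors, and derive the rates.

\subsection{The proposed instances}

Fix rational numbers $q\in(1,2)$, $d>1$, $\zeta>0$ and $\beta>0$. For $x=(\xi_1,\xi_2,\xi_3)\in\R^3$, let
\[
U=A_2(\xi_1,\xi_2)^q,\quad V=\xi_3^2,\quad W=A_{2+2\zeta}(\xi_1,\xi_2)^d,\quad N=\sqrt{(1+\beta)(U^2+V^2/\beta)}.
\]
Our instance of \eqref{eq:problem} has $m=1$ and
\begin{equation}\label{eq:instance}
\begin{gathered}
h=1+N+W,\qquad g=1+U+V,\qquad f=0,\qquad F=0,\qquad M=1,\\
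\cS=\{x:0\le\xi_1\le\xi_2\le\xi_3\le\bar\delta\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:instance}
The functions $h$ and $g$ are convex, semialgebraic and of class $C^{1,\alpha}$ on $\R^3$ for $\alpha=\min\{q,d\}-1$. Their gradients vanish at the origin, which is the unique global minimizer of $h/g$ on $\cS$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:A} covers $U$ and $W$. The function $N$ is a monotone norm of the nonnegative convex functions $U$ and $V$, so it is convex. For its smoothness, we work on a ball and use the Lipschitz function $\varrho=A_2+|\xi_3|^{2/q}$. Then $N$ is comparable to $\varrho^q$, and $\nabla U,\nabla V=O(\varrho^{q-1})$ because $q/2\ge q-1$. Hence $\nabla N=0$ where $\varrho=0$. Elsewhere $\nabla N=N_U\nabla U+N_V\nabla V$, where the partial derivatives $N_U,N_V$ are bounded and have $x$-gradients of size $O(1/\varrho)$.

We split into two cases as in Lemma~\ref{lem:A}, with $\varrho$ in place of $A$. In the first case, the bound $\nabla N=O(\varrho^{q-1})$ suffices. In the second,
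\[
|N_U(x)-N_U(x')|\,\|\nabla U(x)\|=O\bigl(\varrho(x)^{q-2}\|x-x'\|\bigr)=O\bigl(\|x-x'\|^{q-1}\bigr),
\]
and likewise for $V$. Since $\nabla U$ and $\nabla V$ are $(q-1)$-H\"older continuous, so is $\nabla N$.

The Cauchy--Schwarz inequality gives $N\ge U+V$, with equality iff $V=\beta U$. Thus $h/g\ge1$. Equality at a point of $\cS$ forces $W=0$, hence $\xi_1=0$, $U=0$, $V=0$, and finally $x=0$.
\end{proof}

We choose $\bar\delta>0$ so small that $g$ and $h/g^2$ are $\frac12$-Lipschitz on an open ball containing $\cS$. From now on,
\[
r\in(0,2),\qquad\rho\in(0,1],\qquad\phi_k=\tfrac{\tau_k}2\|\cdot\|^2,
\]
where the $\tau_k$ lie in a compact interval $I\subset[4,\infty)$. The standing conditions \cite[Assumption 3.2]{LCDSJ} hold. So do the parameter conditions \cite[Assumption 3.8]{LCDSJ}: in the notation there, $\rho_0=0$ and $2L_{h/g^2}L_g+L_\psi\le\frac12+2+\rho<4$. All runs in our theorems converge, so they also satisfy the boundedness condition \cite[Assumption 3.3]{LCDSJ}.

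The $u$- and $\lambda$-updates are
\begin{equation}\label{eq:dual}
u_{k+1}=\lambda_k/\rho,\qquad\lambda_{k+1}=(1-r)\lambda_k.
\end{equation}
The $x$-update with parameter $\tau$ maps $x$ to
\begin{equation}\label{eq:step}
x^+=\operatorname*{argmin}_{x'\in\cS}\Bigl\{h(x')-\vartheta\langle\nabla g(x),x'\rangle+\frac{\tau'}2\|x'-x\|^2\Bigr\},\qquad\vartheta=\frac{h(x)}{g(x)},\quad\tau'=\tau g(x).
\end{equation}
We use the abbreviations
\[
j=1-\frac1q\in\Bigl(0,\frac12\Bigr),\quad\kappa=\frac dq,\quad\nu(\tau)=\frac{2+\tau}4,\quad c(\tau)=j+\beta\nu(\tau),\quad\mu(\tau)=\kappa-1+2d\zeta^2c(\tau),
\]
and omit the argument $\tau$ when it is clear. The following condition is in force throughout.

\begin{assumption}\label{ass:main}
For all $\tau\in I$, one has $4\zeta c(\tau)<1-2j$.
\end{assumption}

The idea behind \eqref{eq:instance}, which is not used in the proofs, is as follows. The term $N-U-V$ keeps the iterates near the surface $V=\beta U$. Put $s=\xi_1/\xi_2$. On the part of this surface where $\xi_2\ll\xi_3$, the metric $\nabla^2g+\tau\,\mathrm{Id}$ is close to $U\,[c(\tau)(\mathrm d\log U)^2+2q(\mathrm d\log s)^2]$, and the objective gap is close to the monomial $W$. Steepest descent curves are then straight lines in $(\log U,\log s)$, with a slope that depends on $\tau$. Assumption~\ref{ass:main} keeps these lines in the region $\xi_2\ll\xi_3$.

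\subsection{Preliminary convergence results}

For $x\in(0,\infty)^3$, define
\[
s=\frac{\xi_1}{\xi_2},\qquad w=\log\frac{\beta U}V,\qquad\omega=\frac WU,\qquad\pi=V+s+\frac{\xi_2^2}U.
\]
On the set $\{s<1\}$, the triple $(U,V,s)\in(0,\infty)^2\times(0,1)$ is a system of coordinates, and
\begin{equation}\label{eq:coordinates}
\xi_1=\frac{U^{1/q}}s,\qquad\xi_2=\frac{U^{1/q}}{s^2},\qquad\omega=U^{\kappa-1}s^{2d\zeta},\qquad\frac{\xi_2^2}U=\frac{U^{1-2j}}{s^4}.
\end{equation}
We describe a step $x\mapsto x^+$ inside this set by the decrements
\[
a=\log(U/U^+),\qquad b=\log(V/V^+),\qquad\sigma=\log(s/s^+).
\]
Then
\begin{equation}\label{eq:update}
w^+=w-a+b,\qquad\omega^+=\omega\exp\bigl(-(\kappa-1)a-2d\zeta\sigma\bigr),
\end{equation}
and the logarithms of the three summands of $\pi$ decrease by
\begin{equation}\label{eq:pi}
b,\qquad\sigma,\qquad(1-2j)a-4\sigma,
\end{equation}
respectively. The partial derivatives of $N$ depend only on $w$:
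\begin{equation}\label{eq:N}
N_U(w)=\sqrt{\frac{1+\beta}{1+\beta e^{-2w}}},\qquad N_V(w)=e^{-w}N_U(w),\qquad N_U^2+\beta N_V^2=1+\beta.
\end{equation}
A subscript $k$ refers to $x_k$ or to the step $x_k\mapsto x_{k+1}$. In the next three lemmas, all implied constants depend only on the instance and on $I$.

\begin{lemma}[One step]\label{lem:step}
There exists $\delta_1>0$ such that the following hold for every $\tau\in I$ and every $x$ in
\[
\cD=\{x\in(0,\infty)^3:|w|+\omega+\pi\le\delta_1\}.
\]
\begin{enumerate}
\item The points $x$ and $x^+$ lie in the interior of $\cS$, and
\[
(a,b,\sigma)=\Xi(w,\omega,\tau)+O\bigl(\pi(|w|+\omega)\bigr).
\]
Here $\Xi$ is the analytic solution, with $\Xi(0,0,\tau)=0$, of \eqref{eq:update} and
\begin{equation}\label{eq:reduced}
\begin{aligned}
N_U(w^+)+(1+\zeta)\kappa\omega^+&=e^{ja+\sigma},\\
N_U(w^+)+(1+2\zeta)\kappa\omega^+&=e^{ja+2\sigma},\\
N_V(w^+)&=1+2\nu(e^{b/2}-1).
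\end{aligned}
\end{equation}
\item Up to errors of size $O\bigl((|w|+\omega)(|w|+\omega+\pi)\bigr)$, one has
\begin{equation}\label{eq:linear}
\sigma=\zeta\kappa\omega,\qquad ja=\frac{\beta w^+}{1+\beta}+\kappa\omega,\qquad\nu b=-\frac{w^+}{1+\beta},
\end{equation}
and consequently
\begin{equation}\label{eq:contraction}
w^+=\Lambda\Bigl(w-\frac{\kappa\omega}j\Bigr),\qquad\text{where }\Lambda=\Bigl(1+\frac{\beta/j+1/\nu}{1+\beta}\Bigr)^{-1}\in(0,1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The subproblem \eqref{eq:step} is strongly convex. It therefore suffices to find an interior point $x^+$ of $\cS$ with
\[
\nabla h(x^+)-\vartheta\nabla g(x)+\tau'(x^+-x)=0.
\]
On $\{s<1\}$ we have $U=\xi_1^{2q}\xi_2^{-q}$ and $W=\xi_1^{2(1+\zeta)d}\xi_2^{-(1+2\zeta)d}$. Multiply the three components of the equation by $\xi_1^+/(2qU^+)$, $-\xi_2^+/(qU^+)$ and $1/(2\xi_3^+)$, respectively. By \eqref{eq:coordinates}, they become
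\begin{equation}\label{eq:full}
\begin{aligned}
N_U(w^+)+(1+\zeta)\kappa\omega^+&=e^{ja+\sigma}\Bigl[\vartheta-\frac{\tau'}{2q}\,\frac{\xi_1^2}U\bigl(e^{\sigma-a/q}-1\bigr)\Bigr],\\
N_U(w^+)+(1+2\zeta)\kappa\omega^+&=e^{ja+2\sigma}\Bigl[\vartheta+\frac{\tau'}{q}\,\frac{\xi_2^2}U\bigl(e^{2\sigma-a/q}-1\bigr)\Bigr],\\
N_V(w^+)&=\vartheta e^{b/2}+\frac{\tau'}2\bigl(e^{b/2}-1\bigr).
\end{aligned}
\end{equation}
After substituting \eqref{eq:update}, we regard \eqref{eq:full} as an analytic system for $(a,b,\sigma)$ with six independent parameters $w,\omega,\vartheta,\tau',\xi_1^2/U,\xi_2^2/U$. It reduces to \eqref{eq:reduced} when $\vartheta=1$, $\tau'=\tau$ and the last two parameters vanish.

By \eqref{eq:N}, $N_U(0)=N_V(0)=1$, $N_U'(0)=\beta/(1+\beta)$ and $N_V'(0)=-1/(1+\beta)$. The linearization of \eqref{eq:reduced} at the origin is thus equivalent to \eqref{eq:linear}. Together with $w^+=w-a+b$, it yields \eqref{eq:contraction} and determines $(a,b,\sigma)$ uniquely. The implicit function theorem, applied uniformly over the compact interval $I$, gives a unique small solution of \eqref{eq:full}, and this solution is analytic in the parameters.

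The solution is zero whenever $w=\omega=0$ and $\vartheta=1$. Hence, at $\vartheta=1$, its derivatives with respect to the last three parameters are $O(|w|+\omega)$. The quotient $(N-U-V)/U$ is a smooth nonnegative function of $w$ that vanishes at $0$. Also, $U$ is comparable to $V\le\pi$. The actual parameters therefore satisfy
\begin{equation}\label{eq:small}
\vartheta-1=O\bigl(\pi(w^2+\omega)\bigr),\qquad\tau'-\tau=O(\pi),\qquad\xi_1^2/U\le\xi_2^2/U\le\pi.
\end{equation}
This proves the estimate in (i), and (ii) follows from Taylor's formula for $\Xi$.

Finally, the quantities $s$, $\xi_3^2$ and $\xi_2^2/\xi_3^2=e^w\xi_2^2/(\beta U)$ are $O(\pi)$, and the step changes them by bounded factors. So $x$ and the constructed point $x^+$ are interior to $\cS$ when $\delta_1$ is small.
\end{proof}

The variable $w$ contracts quickly, whereas $\omega$ moves slowly. We now eliminate $w$, in the spirit of a center manifold reduction.

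\begin{lemma}[Reduced dynamics]\label{lem:dynamics}
There exist $\delta_2,c_0>0$ and a continuous function $\Gamma:I\to\R$ with the following property. Let $\tau_k\equiv\tau\in I$, and let $x_0\in(0,\infty)^3$ satisfy $|w_0|<\omega_0$ and $\omega_0+\pi_0<\delta_2/2$. Put $k_0=\lceil\omega_0^{-1/2}\rceil$.
\begin{enumerate}
\item For $k\le k_0$, the ratios $\omega_k/\omega_0$ and $\pi_k/\pi_0$ lie in $[1/2,2]$.
\item If $k\ge k_0$ and $\omega_i+\pi_i<\delta_2$ for all $i\le k$, then $x_k\in\cD$, $w_k=O(\omega_k)$, and
\begin{align}
b_k&=\frac\kappa c\,\omega_k\bigl(1+O(\omega_k+\pi_k)\bigr),\label{eq:b}\\
\log(\pi_k/\pi_{k+1})&\ge c_0\omega_k,\label{eq:pidecay}\\
\log(\omega_k/\omega_{k+1})&=\omega_k\Bigl(\frac{\kappa\mu}c+\Gamma(\tau)\omega_k+O(R_k)\Bigr),\label{eq:omega}
\end{align}
where $R_k=\pi_k+|\mu|\omega_k+\omega_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bar\Lambda\in(\max_I\Lambda,1)$. A step from $\cD$ changes $\log\omega$ and $\log\pi$ by $O(|w|+\omega)$. After decreasing $\delta_1$, we obtain from \eqref{eq:contraction} that
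\[
|w^+|/\omega^+\le\bar\Lambda\,|w|/\omega+O(1)\qquad\text{on }\cD.
\]
By induction, if $\delta_2$ is small, then $w_k=O(\omega_k)$ and $x_k\in\cD$ as long as $\omega_i+\pi_i<\delta_2$ for all $i\le k$. While the ratios in (i) remain in $[1/2,2]$, each step changes their logarithms by $O(\omega_0)$. Since $k_0\omega_0=O(\sqrt{\omega_0})$, assertion (i) follows for small $\delta_2$.

For (ii), let $G(w,\omega,\tau)$ be the value of $w^+$ given by $\Xi$. We have $\partial_wG(0,0,\tau)=\Lambda\ne1$. So the equation $G=w$, or equivalently $a=b$, defines an analytic curve $w=\varphi(\omega,\tau)$ with $\varphi(0,\tau)=0$. The linear relations \eqref{eq:linear} imply $ja+\beta\nu b=\kappa\omega$. Along the curve, the components of $\Xi$ therefore satisfy
\begin{equation}\label{eq:curve}
\begin{gathered}
a=b=\frac\kappa c\,\omega+O(\omega^2),\qquad\sigma=\zeta\kappa\omega+O(\omega^2),\\
(\kappa-1)a+2d\zeta\sigma=\frac{\kappa\mu}c\,\omega+\Gamma(\tau)\omega^2+O(\omega^3),
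\end{gathered}
\end{equation}
where the last expansion defines $\Gamma$.

Put $v_k=w_k-\varphi(\omega_k,\tau)$. By Lemma~\ref{lem:step}(i), the actual decrements satisfy each expansion in \eqref{eq:curve} with an additional error $O(|v_k|+\pi_k\omega_k)$. In particular, $|\omega_{k+1}-\omega_k|=O(\omega_k(|v_k|+R_k))$, and hence
\begin{align*}
|v_{k+1}|&\le|G(w_k,\omega_k,\tau)-G(\varphi(\omega_k,\tau),\omega_k,\tau)|+O(\pi_k\omega_k)+O(|\omega_{k+1}-\omega_k|)\\
&\le\bigl(\Lambda+O(\omega_k)\bigr)|v_k|+O(\omega_kR_k).
\end{align*}
A step changes $\omega_kR_k$ by a factor $1+O(\omega_k)$. For small $\delta_2$, the quotient $\chi_k=|v_k|/(\omega_kR_k)$ thus satisfies $\chi_{k+1}\le\bar\Lambda\chi_k+O(1)$. Since $\chi_0=O(\omega_0^{-2})$ and $\bar\Lambda^{k_0}\omega_0^{-2}=O(1)$, we get $v_k=O(\omega_kR_k)$ for the indices in (ii).

This proves \eqref{eq:b} and \eqref{eq:omega}. It also shows that the three quantities in \eqref{eq:pi} equal $\kappa\omega_k/c$ times $1$, $\zeta c$ and $1-2j-4\zeta c$, up to errors $O(\omega_k(\omega_k+\pi_k))$. Assumption~\ref{ass:main} now gives \eqref{eq:pidecay} for small $\delta_2$.
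\end{proof}

When $\mu=0$, the behavior is decided by the sign of $\Gamma$.

\begin{lemma}[The second-order coefficient]\label{lem:Gamma}
Suppose that $\beta=1$, $5\in I$ and $\mu(5)=0$. Then, with $c=c(5)$,
\[
\Gamma(5)=2d\zeta^2B\,\frac{\kappa^2}{c^2},\qquad\text{where }B=\frac72-\frac74j-\frac12j^2-\Bigl(\frac32+\zeta\Bigr)\zeta c^2>0.
\]
\end{lemma}

\begin{proof}
We expand \eqref{eq:reduced} along the curve $a=b$, on which $a$, $\sigma$ and $\omega$ have the same order. The third equation gives $N_V=1+\nu a+\frac\nu4a^2+O(a^3)$. Since $N_U^2+N_V^2=2$,
\[
N_U=1-\nu a-\Bigl(\nu^2+\frac\nu4\Bigr)a^2+O(a^3).
\]
Eliminating $\omega^+$ from the first two equations gives
\[
\zeta e^{-ja}N_U=(1+2\zeta)e^\sigma-(1+\zeta)e^{2\sigma}=\zeta-\sigma-\Bigl(\frac32+\zeta\Bigr)\sigma^2+O(a^3).
\]
As $c=j+\nu$, it follows that
\[
\sigma+\Bigl(\frac32+\zeta\Bigr)\sigma^2=\zeta ca+\zeta\Bigl(\nu^2+\frac\nu4-\nu j-\frac{j^2}2\Bigr)a^2+O(a^3).
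\]
With $\nu=7/4$, this yields $\sigma=\zeta ca+\zeta Ba^2+O(a^3)$. Therefore
\[
(\kappa-1)a+2d\zeta\sigma=\mu a+2d\zeta^2Ba^2+O(a^3).
\]
The formula for $\Gamma(5)$ follows from $\mu=0$ and \eqref{eq:curve}. Finally, $j<1/2$, $7/4<c<9/4$, and $\zeta c<1/4$ by Assumption~\ref{ass:main}. Hence $\zeta<1/7$ and $B>\frac72-\frac78-\frac18-\frac{23}{14}\cdot\frac9{16}>0$.
\end{proof}

\begin{lemma}[Errors along a run]\label{lem:errors}
Suppose that $V_k\to0$ and that, for large $k$, $x_k\in\cD$, $w_k=O(\omega_k)$ and $b_k\asymp\omega_k$. Then $z_k\to0$, $P_k\to1$, $h(x_k)/g(x_k)-1\asymp\omega_kV_k$, and
\[
\|z_k\|\asymp\sqrt{V_k}+|\lambda_{k-1}|,\qquad\|z_k-z_{k-1}\|\asymp\omega_k\sqrt{V_k}+|\lambda_{k-1}|,\qquad\varepsilon_k\asymp\omega_kV_k+\lambda_{k-1}^2.
\]
\end{lemma}

\begin{proof}
We have $U_k\asymp V_k\asymp V_{k-1}$ and $\omega_k\asymp\omega_{k-1}$. The third coordinate is the largest one on $\cS$, so $\|x_k\|\asymp\sqrt{V_k}$. A step changes each coordinate by a relative amount $O(\omega_k)$, and the third by a relative amount of exact order $\omega_k$. Thus $\|x_k-x_{k-1}\|\asymp\omega_k\sqrt{V_k}$. With \eqref{eq:dual}, this gives both estimates for $z_k$.

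Next, $h-g=(N-U-V)+\omega U$, where $0\le N-U-V=O(Uw^2)$. This gives the estimate for $h/g$. Moreover,
\[
D_g(x^+,x)=U\bigl[e^{-a}-1-2q(e^{\sigma-a/q}-1)+q(e^{2\sigma-a/q}-1)\bigr]+V(e^{-b/2}-1)^2.
\]
The linear terms in the bracket cancel, so $0\le D_g(x_k,x_{k-1})=O(\omega_k^2V_k)$. By \eqref{eq:dual}, the last two terms of \eqref{eq:P} add up to $[(r-\frac12)/\rho+2C_2r^2]\lambda_{k-1}^2$. This coefficient is positive for $r>1$, and it equals $(\frac32-r)/\rho>0$ for $r\le1$. The assertions about $P_k$ and $\varepsilon_k$ follow.
\end{proof}

\subsection{Convergence rates with a constant kernel}

In this subsection $\tau_k\equiv\tau$, and $u_0,\lambda_0\in\R$ are arbitrary. When $\mu(\tau)>0$, we put
\[
\theta(\tau)=\frac{2\mu(\tau)+1}{2\mu(\tau)+2}\in\Bigl(\frac12,1\Bigr).
\]

\begin{lemma}\label{lem:power}
Suppose that $\mu>0$ on $I$. Then there is a nonempty open set $\cX\subset\cS$ such that, for every $x_0\in\cX$ and every $\tau\in I$,
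\begin{equation}\label{eq:power}
\|z_k\|\asymp k^{-\frac1{2\mu(\tau)}},\qquad\varepsilon_k\asymp k^{-1-\frac1{\mu(\tau)}},\qquad\cE=[\theta(\tau),1).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\delta_2)$ so small that, for all $\tau\in I$, the bracket in \eqref{eq:omega} is at least $\kappa\mu/(2c)$ whenever $\omega_k+\pi_k<\delta$. Let
\[
\cX=\{x\in(0,\infty)^3:|w|<\omega,\ \omega+\pi<\delta/2\}.
\]
This set is open. To see that it is nonempty, fix $\tau\in I$, take $V=\beta U$ and $s=U^{\zeta c}$, and let $U\to0$. By \eqref{eq:coordinates} and Assumption~\ref{ass:main}, $w=0$, $\omega=U^\mu\to0$ and $\pi\to0$.

Let $x_0\in\cX$. Lemma~\ref{lem:dynamics}(i) gives $\omega_k+\pi_k<\delta$ for $k\le k_0$. By induction, both $\omega_k$ and $\pi_k$ decrease from then on, so \eqref{eq:b}--\eqref{eq:omega} hold for all $k\ge k_0$, and
\begin{equation}\label{eq:drift}
\log(\omega_k/\omega_{k+1})\asymp\omega_k.
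\end{equation}
Hence $\omega_{k+1}^{-1}-\omega_k^{-1}\asymp1$, and so $\omega_k\asymp1/k$. By \eqref{eq:pidecay}, $\pi_k=O(k^{-\gamma})$ for some $\gamma>0$. It follows from \eqref{eq:b} and \eqref{eq:omega} that
\[
\log\frac{\omega_k}{V_k^\mu}-\log\frac{\omega_{k+1}}{V_{k+1}^\mu}=\log\frac{\omega_k}{\omega_{k+1}}-\mu b_k=O\bigl(\omega_k(\omega_k+\pi_k)\bigr),
\]
which is summable. Thus $V_k\asymp\omega_k^{1/\mu}\asymp k^{-1/\mu}$. Since $\lambda_k$ decays geometrically, Lemma~\ref{lem:errors} gives the two rates in \eqref{eq:power}, as well as $\|z_k-z_{k-1}\|\asymp k^{-1-1/(2\mu)}\asymp\varepsilon_k^{\theta(\tau)}$. The last relation identifies $\cE$.
\end{proof}

Example~\ref{ex:1} has $q=d=11/10$, $\zeta=1$ and $\beta=1/110$. Then $c=(42+\tau)/440$ and $\mu=(42+\tau)/200$, and Assumption~\ref{ass:main} reads $\tau<48$.

\begin{theorem}[A continuum of exact rates]\label{thm:continuum}
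The following statements hold.
\begin{enumerate}
\item Let $J\subset(1/2,1)$ be a compact interval. There exist an instance \eqref{eq:instance}, a nonempty open set $\cX\subset\cS$, a compact interval $I\subset[4,\infty)$ and an increasing homeomorphism $\theta:I\to J$ such that, for all $x_0\in\cX$ and $\tau\in I$,
\[
\|z_k\|\asymp k^{-\frac{1-\theta(\tau)}{2\theta(\tau)-1}},\qquad\varepsilon_k\asymp k^{-\frac1{2\theta(\tau)-1}},\qquad\cE=[\theta(\tau),1).
\]
In particular, both bounds in \eqref{eq:upper} are attained.
\item Let $\alpha\in(0,1)$ and $\theta_0\in(1/2,1)$. For some interval $J$ containing $\theta_0$ in its interior, the conclusion of {\rm(i)} holds with $h$ and $g$ of class $C^{1,\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\mu\mapsto(2\mu+1)/(2\mu+2)$ is an increasing homeomorphism from $(0,\infty)$ onto $(1/2,1)$, and it turns \eqref{eq:power} into the stated rates. Also, $\mu(\tau)$ is affine and strictly increasing. By Lemma~\ref{lem:power}, it remains to choose the parameters.

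(i) Let $[\mu_1,\mu_2]$ correspond to $J$. Fix a rational $\zeta\ge4\mu_2$ and take $d=q$, so that $\mu=2q\zeta^2c$. Choose rational numbers $q\in(1,3/2)$ and $\beta>0$ so close to $1$ and $0$, respectively, that $\mu(4)<\mu_1$. Then $I=\mu^{-1}([\mu_1,\mu_2])\subset(4,\infty)$. Assumption~\ref{ass:main} is equivalent to $\mu<\zeta(2-q)/2$ on $I$, which holds because $\zeta(2-q)/2>\zeta/4\ge\mu_2$.

(ii) Let $\mu_0$ correspond to $\theta_0$. Take $I=[4,6]$, $\beta=1$ and a rational $q\in(1+\alpha,2)$. Choose a rational $\zeta>0$ so small that Assumption~\ref{ass:main} holds and $2q\zeta^2c(6)<\mu_0$. Then choose a rational $\kappa$ with
\[
\frac{1+\mu_0}{1+2q\zeta^2c(6)}<\kappa<\frac{1+\mu_0}{1+2q\zeta^2c(4)},
\]
and set $d=q\kappa$. Since $\kappa>1$ and $\mu=\kappa(1+2q\zeta^2c)-1$, we have $d>q$ and $0<\mu(4)<\mu_0<\mu(6)$. Lemma~\ref{lem:instance} gives the smoothness.
\end{proof}

\begin{remark}
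The Lyapunov function $P$ does not involve $\tau$, and all these runs have the same limit. By \cite[Lemma 3.16]{LCDSJ}, every KL exponent of $P$ at that limit lies in $\cE$ for each run, so it is at least $\max J$. Taking $J$ close to $(1/2,1)$, we obtain runs whose smallest HVP-EB exponent is arbitrarily close to $1/2$, although every KL exponent is arbitrarily close to $1$.
\end{remark}

We next let $\mu$ change sign. Given $\alpha\in(0,1)$, choose a rational $q\in(1+\alpha,2)$ and set
\begin{equation}\label{eq:critical}
I=[4,6],\qquad\beta=1,\qquad d=\frac q{1+2q\zeta^2c(5)},
\end{equation}
where $\zeta>0$ is rational and so small that Assumption~\ref{ass:main} holds and $d\ge1+\alpha$. Then $h$ and $g$ are semialgebraic and of class $C^{1,\alpha}$, and
\[
\mu(\tau)=\tfrac12d\zeta^2(\tau-5).
\]
Example~\ref{ex:2} is the case $q=3/2$ and $\zeta=1/30$.

\begin{theorem}[A stretched-exponential transition]\label{thm:transition}
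Let $\alpha\in(0,1)$, and consider the $C^{1,\alpha}$ instance \eqref{eq:critical}. There exist $\delta\in(0,1)$ and a nonempty open set $\cX\subset\cS$ such that the following hold for every $x_0\in\cX$.
\begin{enumerate}
\item If $5-\delta\le\tau<5$, then $\log(1/\|z_k\|)\asymp k$, $\varepsilon_k\asymp\|z_k\|^2$ and $\cE=[1/2,1)$.
\item If $\tau=5$, then, with $B$ as in Lemma~\ref{lem:Gamma},
\[
\lim_{k\to\infty}\frac{\log(1/\|z_k\|)}{\sqrt k}=\frac1{2\zeta\sqrt{dB}},\qquad\varepsilon_k\asymp\frac{\|z_k\|^2}{\sqrt k},\qquad\cE=(1/2,1).
\]
\item If $5<\tau\le5+\delta$, then $\|z_k\|\asymp k^{-1/(d\zeta^2(\tau-5))}$, $\varepsilon_k\asymp\|z_k\|^2/k$ and $\cE=[\theta(\tau),1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Gamma_*=\Gamma(5)$, which is positive by Lemma~\ref{lem:Gamma}. For a small constant $\delta_3\in(0,1/4)$ with $2\delta_3<\delta_2$, consider the conditions
\begin{equation}\label{eq:region}
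\omega_k<\delta_3,\qquad\pi_k<\omega_k^2.
\end{equation}
Under \eqref{eq:region}, relation \eqref{eq:omega} becomes
\begin{equation}\label{eq:normal}
\log\frac{\omega_k}{\omega_{k+1}}=\omega_k\Bigl(\frac{\kappa\mu}c+\Gamma_k\omega_k\Bigr),\qquad\Gamma_k=\Gamma(\tau)+O(|\mu|+\omega_k).
\end{equation}
We choose first $\delta_3$ and then $\delta$ so small that, for $|\tau-5|\le\delta$, \eqref{eq:region} and \eqref{eq:normal} imply
\[
\frac{\Gamma_*}2\le\Gamma_k\le2\Gamma_*,\qquad\Bigl|\log\frac{\omega_k}{\omega_{k+1}}\Bigr|\le\min\Bigl\{\frac{c_0\omega_k}2,\log2\Bigr\},
\]
and moreover $\bar\omega:=\kappa|\mu|/(c\Gamma_*)<\delta_3/4$. Let
\[
\cX=\{x\in(0,\infty)^3:|w|<\omega<\delta_3/2,\ \pi<\omega^3\}.
\]
Since $\mu(5)=0$, \eqref{eq:coordinates} gives
\begin{equation}\label{eq:initial}
s=\omega^{1/(2d\zeta)}U^{\zeta c(5)}.
\end{equation}
If we fix $w$ and $\omega$ and let $U\to0$, then $\pi\to0$ by Assumption~\ref{ass:main}. So the open set $\cX$ is nonempty.

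Let $x_0\in\cX$. By Lemma~\ref{lem:dynamics}(i), $\omega_i+\pi_i<\delta_2$ for $i\le k_0$, and \eqref{eq:region} holds at $k=k_0$. Suppose that \eqref{eq:region} holds from $k_0$ up to $k$. Then $\pi_{k+1}/\omega_{k+1}^2\le\pi_k/\omega_k^2$ by \eqref{eq:pidecay}. If $\omega_k\ge2\bar\omega$, then $\omega_{k+1}\le\omega_k$ by \eqref{eq:normal}. Otherwise, $\omega_{k+1}\le2\omega_k<\delta_3$. Hence \eqref{eq:region}, \eqref{eq:normal} and \eqref{eq:b}--\eqref{eq:omega} hold for all $k\ge k_0$. Decreasing $\delta_3$ at the outset if necessary, we also have $b_k\asymp\omega_k$.

(i) Here $\mu<0$ and $\bar\omega>0$. By \eqref{eq:normal}, $\omega_{k+1}\ge\omega_k$ whenever $\omega_k\le\bar\omega/2$. Thus $\omega_k\ge\min\{\omega_{k_0},\bar\omega/4\}$ for $k\ge k_0$. It follows that $b_k\asymp1$ and $\log(1/V_k)\asymp k$. Lemma~\ref{lem:errors} and \eqref{eq:dual} give $\log(1/\|z_k\|)\asymp k$ and $\varepsilon_k\asymp\|z_k\|^2\asymp\|z_k-z_{k-1}\|^2$.

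(ii) Here $\mu=0$. By \eqref{eq:normal}, $\omega_k$ decreases to zero, and
\[
\omega_{k+1}^{-2}-\omega_k^{-2}=\omega_k^{-2}\bigl(e^{2\Gamma_k\omega_k^2}-1\bigr)\to2\Gamma_*.
\]
Hence $\sqrt k\,\omega_k\to(2\Gamma_*)^{-1/2}$. Summing \eqref{eq:b} and using Lemma~\ref{lem:Gamma}, we obtain
\[
\frac{\log(1/\sqrt{V_k})}{\sqrt k}\to\frac\kappa{c\sqrt{2\Gamma_*}}=\frac1{2\zeta\sqrt{dB}}.
\]
The terms involving $\lambda_{k-1}$ in Lemma~\ref{lem:errors} are therefore negligible, and the two rates follow. Moreover,
\[
\frac{\varepsilon_k^\theta}{\|z_k-z_{k-1}\|}\asymp\omega_k^{\theta-1}V_k^{\theta-1/2}\asymp k^{(1-\theta)/2}V_k^{\theta-1/2}.
\]
For $\theta\in[0,1)$, this is bounded iff $\theta>1/2$.

(iii) Here $\mu>0$, so \eqref{eq:normal} implies \eqref{eq:drift}. The part of the proof of Lemma~\ref{lem:power} that follows \eqref{eq:drift} applies without change and gives \eqref{eq:power}.
\end{proof}

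\subsection{Convergence rates with variable kernels}

The method of \cite{LCDSJ} allows the kernel to change at every step. On the instance \eqref{eq:critical}, this freedom lets us prescribe the rate.

\begin{theorem}[Prescribed rates]\label{thm:variable}
Let $\alpha\in(0,1)$, and consider the $C^{1,\alpha}$ instance \eqref{eq:critical}. There exists $\delta>0$ with the following property. Let $\{t_k\}$ be a positive sequence whose decrements $\eta_k=2\log(t_k/t_{k+1})$ satisfy
\begin{equation}\label{eq:slow}
0<\eta_k\le\delta,\qquad\bigl|\eta_{k+1}^{-1}-\eta_k^{-1}\bigr|\le\delta\qquad\text{for all }k\ge0.
\end{equation}
Then there exist $x_0\in\cS$ and parameters $\tau_k\in[4,6]$ such that the run from $(x_0,0,0)$ satisfies
\[
\|z_k\|\asymp t_k,\qquad\varepsilon_k\asymp\eta_kt_k^2.
\]
\end{theorem}

\begin{proof}
In this proof $c=c(5)=j+\nu(5)$. Let $\gamma>0$ be small and put $\delta=\gamma^3$. The implied constants in the induction below do not depend on $\gamma$. Define
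\[
m_k=\frac{\kappa\omega_k}{\eta_k}-c,\qquad v_k=\frac{w_k+2\kappa\omega_k}{\eta_k}-2j.
\]
We construct the run so that $b_k=\eta_k$ and
\begin{equation}\label{eq:box}
|m_k|\le\gamma,\qquad|v_k|\le\gamma^2,\qquad\pi_k\le\delta
\end{equation}
for all $k$. Choose $\omega_0$ and $w_0$ such that $m_0=v_0=0$. By \eqref{eq:initial}, we can then take $U_0$ so small that $\pi_0\le\delta$.

Suppose that \eqref{eq:box} holds at $k$. Then $|w_k|+\omega_k=O(\eta_k)$ and $x_k\in\cD$, and the errors in Lemma~\ref{lem:step}(ii) are $O(\delta\eta_k)$. For a trial parameter $\tau\in[4,6]$, relations \eqref{eq:update} and \eqref{eq:linear} give
\begin{equation}\label{eq:trial}
\Bigl(1+\frac1{2j}\Bigr)w^+=w_k+b-\frac{\kappa\omega_k}j+O(\delta\eta_k),\qquad w^+=-2\nu(\tau)b+O(\delta\eta_k).
\end{equation}
By \eqref{eq:box}, $\kappa\omega_k=(c+O(\gamma))\eta_k$ and $w_k=(-2\nu(5)+O(\gamma))\eta_k$. Hence
\[
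\frac b{\eta_k}=\frac{1+(2+1/j)\nu(5)}{1+(2+1/j)\nu(\tau)}+O(\gamma).
\]
For small $\gamma$, this exceeds $1$ at $\tau=4$ and is less than $1$ at $\tau=6$. Since $b$ depends continuously on $\tau$, some $\tau_k\in[4,6]$ gives $b_k=\eta_k$.

With this choice, the first relation in \eqref{eq:trial} can be written as
\[
\frac{w_{k+1}+2\kappa\omega_k}{\eta_k}-2j=\frac{2j}{1+2j}\,v_k+O(\delta).
\]
Both $\omega_{k+1}/\omega_k$ and $\eta_{k+1}/\eta_k$ are $1+O(\delta)$. Since $j<1/2$, we get $|v_{k+1}|\le\gamma^2/2+O(\gamma^3)\le\gamma^2$. The same relation and \eqref{eq:linear} give
\[
a_k=\eta_k\bigl(1+O(\gamma^2)\bigr),\qquad\sigma_k=\eta_k\bigl(\zeta(c+m_k)+O(\delta)\bigr).
\]
By Assumption~\ref{ass:main}, the three quantities in \eqref{eq:pi} are then positive, so $\pi_{k+1}\le\pi_k$.

Finally, \eqref{eq:slow} gives $\log(\eta_k/\eta_{k+1})=O(\delta\eta_k)$. Using \eqref{eq:update} and $\mu(5)=0$, we find
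\[
\log\frac{c+m_{k+1}}{c+m_k}=-(\kappa-1)a_k-2d\zeta\sigma_k+\log\frac{\eta_k}{\eta_{k+1}}=-\eta_k\bigl(2d\zeta^2m_k+O(\gamma^2)\bigr).
\]
Thus $m_{k+1}-m_k=O(\gamma^3)$, and this difference has the sign opposite to that of $m_k$ when $|m_k|\ge\gamma/2$. So $|m_{k+1}|\le\gamma$ for small $\gamma$, which completes the induction.

Since $b_k=\eta_k$, we have $V_k=V_0(t_k/t_0)^2$. Also $\eta_k^{-1}\le\eta_0^{-1}+\delta k$, so $\sum_k\eta_k=\infty$ and $V_k\to0$. As $\omega_k\asymp\eta_k$ and $\lambda_k=0$, Lemma~\ref{lem:errors} gives the conclusion.
\end{proof}

After a shift of the index, \eqref{eq:slow} is satisfied by $\exp(-k^p)$ for every $p\in(0,1)$, by $\exp(-k/\log k)$, by $k^{-\log k}$, and by $k^{-p}(\log k)^{p'}$ for all $p>1/(2\delta)$ and $p'\in\R$. All these rates thus occur on one semialgebraic instance.

\begin{remark}[Other methods]\label{rem:other}
The analysis of $\{x_k\}$ uses the values of $\vartheta$ and $\tau'$ in \eqref{eq:step} only through \eqref{eq:small} and their continuity in $\tau$. These properties also hold for $(\vartheta,\tau')=(h(x)/g(x),\tau)$ and for $(\vartheta,\tau')=(1,\tau)$. The first choice is the proximal subgradient method for $\min_{\cS}h/g$ of \cite{BDL,ZL}, without extrapolation and with step size $1/\tau$. The second is the proximal DC algorithm \cite{SSC} for $\min_{\cS}(h-g)$. The rates stated for $\|z_k\|$ in Theorems~\ref{thm:continuum}, \ref{thm:transition} and~\ref{thm:variable} therefore hold for $\|x_k\|$ in both methods.
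\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that the sublinear estimates for BPLADMM under the HVP-EB condition are attained on semialgebraic problems for every real exponent in $(1/2,1)$. On a single problem, the smallest exponent can vary continuously with the constant proximal parameter, and it can fail to exist. Hence the classification of rates known for analytic gradient flows does not extend to this method, even for semialgebraic data of class $C^{1,\alpha}$ with $\alpha$ arbitrarily close to one.

The results are asymptotic, and they concern the initial points specified in the theorems. The construction requires $q<2$, so the gradient of the denominator is not Lipschitz continuous near the limit. We make no claim about denominators that are smooth there, such as the Euclidean norm away from the origin.

\end{document}
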